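# Topological Types of Safe Sets for Control Barrier Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brockett-like necessary conditions can show that a proposed safe set admits no control barrier function (CBF). We ask which shapes are possible when the set may be moved by an isotopy. Consider a smooth system with an open input set and a gradient-like controller whose stable modes are controllable at each equilibrium. We prove that every compact regular domain in its state space is isotopic to the safe set of a strict CBF. The safe controller differs from the given one only near the equilibria, by an arbitrarily small amount. For linear systems whose input set is an open neighborhood of zero, we classify the nonempty compact safe sets of strict CBFs up to isotopy. They exist only if the system is stabilizable, and are then exactly the thickenings of domains in the reachable subspace. This yields obstructions, such as knottedness, that the Euler characteristic does not detect.

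## I. Introduction

A control barrier function (CBF) certifies that feedback can keep a system inside a safe set [2]. Whether such a certificate exists depends partly on topology. Following Brockett [3] and Kvalheim and Koditschek [4], de Sa and Ames [1] showed that continuous safe control of a compact CBF safe set with nonzero Euler characteristic forces the dynamics to match a family of perturbing vector fields. Related homological and homotopical conditions for stabilization appear in [5], [6], [7].

These results rule sets out, but they do not describe the sets that remain. Converse theorems [8] do not settle this either, as they begin with a set already known to be safe. A designer who may deform the proposed set therefore faces the following question: *for a given system, which compact domains are isotopic to the safe set of a strict CBF?*

For $\dot x=u$, every domain is safe. When the vector field may be chosen freely, the homotopical shapes of attractors are also understood [9]. The difficulty comes from underactuation. For the chain of integrators $x^{(n)}=u$, the controller chooses only one of the $n$ components of the vector field. The closest result we know for this system is due to Vassiliev [10]: every link type in $\mathbb R^3$ is formed by 2-jets of periodic functions, that is, by periodic trajectories of the triple integrator. Ghrist and Holmes [11] found a single three-dimensional flow containing all links. Both results concern curves in dimension three. Backstepping [12] constructs CBFs in any dimension, but it lifts a safe set from a smaller system and does not prescribe an isotopy class.

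In this work, we answer the question for two classes of systems. The first consists of smooth systems with open input sets and a gradient-like controller whose stable modes are controllable at each equilibrium. Here *every* compact regular domain is isotopic to a safe set (Theorem 1). This class includes underactuated systems on nontrivial manifolds, such as a double pendulum with one arbitrarily weak motor. The second consists of all linear systems whose input set is an open neighborhood of zero. Here the isotopy classes are determined by stabilizability and the dimension of the reachable subspace (Theorem 2). We also show that global controllability cannot replace the gradient-like hypothesis. Our results prescribe the isotopy class of a safe set, and not its size or position.

The proofs combine three classical techniques: backstepping, averaging of oscillatory feedback as in Coron's work [13], and induction over the critical values of a Morse function [14].

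Section II fixes definitions. Section III solves the problem for a linear model on a ball, with the boundary held fixed. Section IV proves the two theorems, gives examples, and compares the results with [1]. Section V concludes.

## II. Preliminaries

Functions, vector fields and controllers are smooth throughout. We write $Xh=dh\,X$. We fix a cutoff $\gamma$, on a Euclidean space of any dimension, with values in $[0,1]$, equal to $1$ on $\{|w|\le 1/2\}$ and supported in $\{|w|<1\}$.

### A. Regular Domains and Isotopies

A *regular domain* in a manifold $\mathcal M$ is a set $\mathcal C=\{h\ge0\}$, where the *defining function* $h$ has zero as a regular value. Two compact regular domains are *isotopic* if a compactly supported isotopy of $\mathcal M$ carries one to the other.

We repeatedly use the following standard fact. Suppose zero is a regular value of each function in a smooth family $h_t$, $t\in[0,1]$, and the sets $\{h_t\ge 0\}$ stay in a compact set. Then these sets are isotopic. The isotopy is generated by a cutoff of $-(\partial_th_t)\operatorname{grad}h_t/\|\operatorname{grad}h_t\|^2$.

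### B. Strict Control Barrier Functions

A control system is a triple $\Sigma=(\mathcal U,\mathcal M,F)$ with dynamics $\dot p=F(p,u)$. We take $\dim\mathcal M=n$, $\mathcal U\subseteq\mathbb R^m$ open, and $F$ smooth. A controller $\kappa:\mathcal M\to\mathcal U$ has closed loop $X_p=F(p,\kappa(p))$. As in [1], a defining function $h$ of $\mathcal C$ is a *strict CBF* if, for some $\alpha\in\mathcal K^e_\infty$,
$$\sup_{u\in\mathcal U}dh_pF(p,u)>-\alpha(h(p))\qquad\text{for all }p\in\mathcal C .$$

We say that $X$ is *inward for $h$* on a set $K$ if $Xh>0$ on $K\cap h^{-1}(0)$. We call a compact $\mathcal C$ *strictly safe* for $X$ if $Xh>0$ on $\partial\mathcal C$. In this case $Xh+\ell h>0$ on $\mathcal C$ for large $\ell$, so $h$ is a strict CBF and $\kappa$ enforces it. Conversely, if $\Sigma$ is control-affine and $\mathcal U$ is convex, a partition of unity turns a strict CBF into a controller for which $\mathcal C$ is strictly safe [15], [1, Prop. 1].

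### C. Gradient-Like Controllers

**Definition 1.** A controller $\kappa$ with closed loop $X$ is *gradient-like* if there is a function $V:\mathcal M\to\mathbb R$ with compact sublevel sets such that:

1. $XV<0$ away from the critical points of $V$;
2. at each critical point of $V$, $X$ vanishes and the Hessian of $XV$ is negative definite.

The function $V$ is akin to a navigation function [16], but may have several minima. Its critical points are exactly the equilibria of $X$.

At an equilibrium $p_*$, put $A=DX(p_*)$, $B=\partial_uF(p_*,\kappa(p_*))$ and $P=\operatorname{Hess}V(p_*)$. Item 2 says that $A^\top P+PA<0$. By the inertia theorem [17], $A$ is hyperbolic and $P$ is invertible. Hence each sublevel set contains finitely many equilibria, and each forward orbit converges to one.

We say that the *stable modes are controllable* at $p_*$ if
$$\operatorname{rank}\,[\lambda I-A\;\;\;B]=n\qquad\text{whenever }\operatorname{Re}\lambda<0. \tag{R}$$
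This holds in particular when $(A,B)$ is controllable.

Finally, we use the Sternberg–Chen theorem [18]: if two germs of smooth vector fields at a hyperbolic zero are related by a formal change of coordinates, then they are related by a smooth one.

## III. Safe Sets Near an Equilibrium

Throughout this section, $s\ge1$ and $J$ is a real, skew-symmetric, tridiagonal $s\times s$ matrix with every $J_{i,i+1}\neq0$. We study the single-input model
$$Y_v(x)=Lx+v(x)\,\mathbf e_s,\qquad L=-I+J, \tag{1}$$
where $v:\mathbb R^s\to\mathbb R$ is a feedback. Note that $\langle Lx,x\rangle=-|x|^2$ and that $\mathbf e_s$ is a cyclic vector for $J$.

Let $\mathbb B$ be the closed unit ball. A function $h$ on $\mathbb B$ is *admissible* if zero is a regular value of both $h$ and $h|_{\partial\mathbb B}$. A *deformation* is a smooth path of admissible functions. We first deform any admissible function until it is safe for a simple vector field. We then realize that vector field approximately by feedback. Lastly, we undo the effect of the deformation near $\partial\mathbb B$.

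### A. Cubical Approximation

A *product field* is a vector field $Z(p)=(g(p_1),\dots,g(p_s))$, where $g:\mathbb R\to\mathbb R$.

**Lemma 1.** *Every admissible $h$ can be deformed to a function $\tilde h$ for which some product field $Z$ is inward on $\mathbb B$ and satisfies $\langle Z,p\rangle<0$ on $\partial\mathbb B$.*

*Proof.* Put $c=1/(4\sqrt s)$. Call a function $f$ on $\mathbb R^s$ *flat* if $\partial_if(p)=0$ whenever $|p_i|\ge2c$. Each $p\in\partial\mathbb B$ has a coordinate with $|p_i|\ge4c$, so a nonzero gradient of a flat function is never parallel to $p$. Thus a flat function is admissible whenever zero is a regular value of it on $\mathbb B$.

First, we deform $h$ to a flat function. Choose $\varrho:[0,\infty)\to[0,1]$ linear near $0$, with $\varrho(0)=0$, $\varrho'>0$ on $[0,c/2)$ and $\varrho=1$ on $[c/2,\infty)$. The functions
$$p\mapsto h\big(((1-t)|p|+t\varrho(|p|))\,p/|p|\big)$$
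form a deformation. We may therefore assume that $h$ is defined on $\mathbb R^s$, has zero as a regular value, and is homogeneous of degree zero for $|p|\ge c/2$. By parametric transversality, after a rotation, zero is a regular value of $h$ on every open face of the cube $[-c,c]^s$.

Let $\phi$ be odd, with $\phi'>0$ on $(-c,c)$ and $\phi=c$ on $[c,\infty)$. Put $\Pi_t(p)_i=(1-t)p_i+t\phi(p_i)$. For $t<1$, the matrix $D=D\Pi_t$ is positive and diagonal, so zero is a regular value of $h\circ\Pi_t$. If $\nabla(h\circ\Pi_t)=\lambda p$ at some $p\in\partial\mathbb B$, homogeneity gives
$$0=\langle\nabla h(\Pi_t(p)),\Pi_t(p)\rangle=\lambda\langle D^{-1}p,\Pi_t(p)\rangle .$$
The last inner product is positive, so $\lambda=0$. Hence $h\circ\Pi_t$ is admissible for $t<1$. The function $f=h\circ\Pi_1$ is independent of $p_i$ for $|p_i|\ge c$, and has zero as a regular value by our choice of rotation. It is flat and admissible.

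Next, we approximate $f$ on a grid of mesh $\delta<c/2$. For $t\in\mathbb R$ and $j\in\mathbb Z$, define
$$I(t)=\begin{cases}[(j-1)\delta,(j+1)\delta],& |t-j\delta|\le\delta/4,\\ [j\delta,(j+1)\delta],& |t-(j+\tfrac12)\delta|<\delta/4.\end{cases}$$
Let $f_\delta$ be the convolution of
$$p\mapsto\max\{f(q):q\in I(p_1)\times\dots\times I(p_s)\}$$
with a nonnegative mollifier supported in $[-\delta/8,\delta/8]^s$. It has three properties.

1. It is flat, and $f_\delta-f=O(\delta)$ uniformly.
2. If $\partial_if_\delta(p)\ne0$, then $-\sin(2\pi p_i/\delta)\,\partial_if_\delta(p)>0$. Indeed, as a function of $p_i$, the maximum is piecewise constant. It can jump up only at $\delta\mathbb Z-\delta/4$, and down only at $\delta\mathbb Z+\delta/4$.
3. If $\pm\partial_if>0$ on $p+[-2\delta,2\delta]^s$, then $\pm\partial_if_\delta(p)\ge0$. This holds because both endpoints of $I(t)$ are nondecreasing in $t$.

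Pick a regular value $a$ of $f_\delta$ with $|a|<\delta$, and put $\tilde h=f_\delta-a$. At a zero $p\in\mathbb B$ of $(1-t)f+t\tilde h$ we have $f(p)=O(\delta)$. For small $\delta$, some $\partial_if$ then has a constant nonzero sign on $p+[-2\delta,2\delta]^s$. By property 3, the zero is regular for $t<1$. It is regular for $t=1$ by the choice of $a$. These functions are flat, so they form a deformation.

Finally, let $\chi:\mathbb R\to[0,1]$ vanish on $[-2c,2c]$ and equal $1$ outside $(-4c,4c)$. Define
$$g(t)=-\frac{\sin(2\pi t/\delta)}{2s^2}-t\chi(t).$$
By flatness and property 2, $Z\tilde h>0$ wherever $d\tilde h\ne0$. On $\partial\mathbb B$, we have $\langle Z,p\rangle\le\frac1{2s}-\frac1s<0$. ∎

### B. Backstepping a Product Field

**Lemma 2.** *Let $Z$ be a product field with $\langle Z,p\rangle<0$ on $\partial\mathbb B$, and let $\eta>0$. There are a compactly supported $v$ and a compactly supported isotopy $\Theta_t$ of $\mathbb R^s$, with $\Theta_0=\mathrm{id}$, such that $\tilde Y=\Theta_1^*Y_v$ satisfies*
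$$|\tilde Y-Z|<\eta\ \text{ on }\mathbb B,\qquad\langle\tilde Y,p\rangle<0\ \text{ for }|p|\ge1 .$$

*Proof.* Shrink $\eta$ so that $\langle Z,p\rangle<-\eta$ on $\partial\mathbb B$. We induct on $s$. For $s=1$, take $\Theta_t=\mathrm{id}$. Choose $v$ so that $-p+v(p)$ equals $g(p)$ on $[-1,1]$ and has the sign of $-p$ elsewhere.

For $s>1$, write $x=(x',x_s)$, so that
$$\dot x'=L'x'+a\,x_s\mathbf e_{s-1},\qquad a=J_{s-1,s}\ne0.$$
Here $L'$ has the same form as $L$. Setting $p_s=0$ shows that the product field $Z'$ on $\mathbb R^{s-1}$ satisfies the hypothesis on the unit ball $\mathbb B'$. Let $v'$, $\Theta'_t$ and $\tilde Y'$ be given by induction with tolerance $\eta/2$, and put $k=v'/a$.

For small $\epsilon>0$, choose a function $\omega(x',y)$ such that:

- $\partial_y\omega>0$, and $\omega=y$ outside a compact set;
- $\omega(x',0)=k(x')$ for all $x'$;
- $\omega=k(x')+\epsilon y$ on $\Theta_1'(\mathbb B')\times[-1,1]$.

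It is obtained by compressing the $y$-lines over $\Theta_1'(\mathbb B')$ and then translating them by $k$, with both operations cut off. For large $R\ge4$, let $\Theta_1$ be the composition
$$(p',p_s)\mapsto(x',y)=\big(\Theta'_{\gamma(p_s/R)}(p'),p_s\big)\mapsto\big(x',\omega(x',y)\big).$$
Both maps are endpoints of compactly supported isotopies. For the first, replace $\gamma$ by $t\gamma$. For the second, interpolate linearly between $y$ and $\omega$.

On $\mathbb B$, the first $s-1$ components of $\tilde Y$ do not depend on $v$, and equal
$$\tilde Y'(p')+\epsilon a\,p_s\,(\Theta_1')^*\mathbf e_{s-1}.$$
For small $\epsilon$, they are within $\eta$ of $Z'$. The last component is affine in $v$ with nonzero coefficient. Some feedback $v_0$, defined near $\mathbb B$, therefore makes it equal to $g(p_s)$. With this feedback, $|\tilde Y-Z|<\eta$ on $\mathbb B$ and $\langle\tilde Y,p\rangle<0$ near $\partial\mathbb B$.

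Now let $|p|>1$. If $p_s=0$, then $x_s=k(x')$, and so $\langle\tilde Y,p\rangle=\langle\tilde Y',p'\rangle<0$ for every input. Suppose that $p_s\ne0$. In the coordinates $(x',y)$,
$$\partial_y|p|^2=2y+O(1/R),$$
and the error vanishes for $|y|\le R/2$. For large $R$, this derivative is nonzero. The input acts along $\partial_y$, so some input makes $\langle\tilde Y,p\rangle$ negative. Outside a compact set, $\Theta_1=\mathrm{id}$ and the zero input works.

The inequality $\langle\tilde Y,p\rangle<0$ is open in $p$ and convex in the input. A partition of unity gives a compactly supported $v$ that satisfies it for $|p|\ge1$ and equals $v_0$ on $\mathbb B$. ∎

**Lemma 3.** *Every admissible $h$ can be deformed to a function $h_1$ for which $Y_v$ is inward on $\mathbb B$, for some $v$ supported in $\operatorname{Int}\mathbb B$.*

*Proof.* Take $\tilde h$ and $Z$ from Lemma 1. Apply Lemma 2 with $\eta$ so small that $\tilde Y$ is inward for $\tilde h$ on $\mathbb B$. For some $r_1>1$, $\tilde Y$ is still inward on $r_1\mathbb B$, and the zero set of $\tilde h$ is transverse to all spheres with radius in $[1,r_1]$. Choose $R>r_1$ so that $\operatorname{Int}(R\mathbb B)$ contains the supports of $v$ and $\Theta_t$.

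Since $\langle\tilde Y,p\rangle<0$, the shell $1\le|p|\le R$ is a product whose coordinates are the $\tilde Y$-orbit and the radius. Reparametrizing the radius gives a diffeomorphism $\Xi:R\mathbb B\to r_1\mathbb B$. It is the identity on $\mathbb B$, preserves oriented $\tilde Y$-orbits, and takes concentric spheres to concentric spheres. Thus $\tilde Y$ is inward for $\hat h=\tilde h\circ\Xi$ on $R\mathbb B$.

Deform $\tilde h$ through $\hat h(rp)$ for $r\in[1,R]$, and then through $\hat h(\Theta_t^{-1}(Rp))$ for $t\in[0,1]$. By linearity of (1), the feedback $v(Rx)/R$ is inward for the final function. ∎

### C. Fixing the Boundary by Averaging

From now on, assume that $e^{2\pi J}=I$. On $\mathbb B\setminus\{0\}$ we use the coordinates
$$x=e^{\tau L}\theta,\qquad\theta\in\partial\mathbb B,\quad\tau\ge0,$$
in which $|x|=e^{-\tau}$ and $Y_0=\partial_\tau$. The variable $\tau$ serves as a clock, which lets a static feedback act like a periodic one.

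Let $\sigma$ be an increasing diffeomorphism of $[0,\infty)$ that equals $\tau$ near $0$ and $\tau-2\pi j$ for large $\tau$, where $j\in\mathbb N$. The associated *stretch* is
$$\Phi(e^{\tau L}\theta)=e^{\sigma(\tau)L}\theta .$$
Near the origin it equals $x\mapsto e^{2\pi j}x$, so it is a diffeomorphism of $\mathbb B$. It preserves oriented $Y_0$-orbits. Replacing $\sigma$ by $(1-t)\tau+t\sigma(\tau)$ gives an isotopy from the identity to $\Phi$, fixed wherever $\sigma(\tau)=\tau$.

**Proposition 1.** *Suppose $e^{2\pi J}=I$. Let $h$ be admissible, with $Y_0$ inward for $h$ on $\partial\mathbb B$. Then $h$ has a deformation, constant near $\partial\mathbb B$, to a function $h^*$ for which $Y_{v^*}$ is inward on $\mathbb B$, for some $v^*$ supported in $\operatorname{Int}\mathbb B$.*

*Proof.* Let $h_\lambda$, $\lambda\in[0,1]$, be the deformation of $h_0=h$ given by Lemma 3, with feedback $v$. Choose $r_0<1$ so that, on the shell $r_0\le|x|\le1$, the feedback $v$ vanishes, $Y_0$ is inward for $h_0$, and every zero set $\{h_\lambda=0\}$ is transverse to the concentric spheres.

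Let $\lambda(r)\in[0,1]$ equal $1$ near $[0,r_0]$ and $0$ near $r=1$. The functions $h_{t\lambda(|x|)}(x)$ form a deformation, constant near $\partial\mathbb B$, from $h$ to $\hat h(x)=h_{\lambda(|x|)}(x)$. On $r_0\mathbb B$, $Y_v$ is inward for $\hat h$. It remains to treat the shell.

Put $\sigma_0=-\log r_0$ and $G(\theta,\sigma)=\hat h(e^{\sigma L}\theta)$ for $\sigma\in[0,\sigma_0]$. At every zero of $G$ we have $d_\theta G\ne0$. At zeros with $\sigma$ near $0$ or $\sigma_0$, we also have $\partial_\sigma G>0$.

In our coordinates, $|x|\mathbf e_s=\beta+b\,\partial_\tau$, where $\beta(\theta,\tau)\perp\theta$ and $b(\theta,\tau)\in\mathbb R$ are determined by
$$e^{-\tau J}\mathbf e_s=\beta+b\,L\theta .$$
Both are $2\pi$-periodic in $\tau$. Since $\mathbf e_s$ is cyclic for $J$, the vectors $\beta(\theta,\tau)$ span $T_\theta\partial\mathbb B$ as $\tau$ varies. Define
$$\zeta(\theta,\sigma,\tau)=d_\theta G(\theta,\sigma)\,\beta(\theta,\tau),\qquad\Gamma(\theta,\sigma)=\frac1{2\pi}\int_0^{2\pi}\zeta^2\,d\tau .$$
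Then $\Gamma>0$ on $\{G=0\}$. We can therefore choose $\Lambda(\sigma)\ge0$, supported in some $[\sigma_1,\sigma_2]\subset(0,\sigma_0)$, such that
$$\partial_\sigma G+\Lambda\Gamma>0\quad\text{on }\{G=0\}. \tag{2}$$
The function $\psi(\theta,\sigma,\tau)=\Lambda\int_0^\tau(\Gamma-\zeta^2)\,d\tau'$ is periodic in $\tau$, so it is bounded together with its first derivatives.

For small $\epsilon>0$, choose a stretch $\Phi$ with $\sigma'(\tau)=\epsilon$ wherever $\sigma(\tau)\in[\sigma_1,\sigma_2]$, and $\sigma(\tau)=\tau-2\pi j$ wherever $\sigma(\tau)\ge\sigma_0$. On the inner ball $\Phi^{-1}(r_0\mathbb B)$, put
$$h^*(x)=\hat h(e^{2\pi j}x),\qquad v^*(x)=e^{-2\pi j}v(e^{2\pi j}x).$$
There $Y_{v^*}$ is inward for $h^*$ by linearity. On the remaining shell, put
$$h^*=G+\epsilon\psi,\qquad v^*=\epsilon|x|\Lambda\zeta,$$
with all functions evaluated at $\sigma=\sigma(\tau)$. The definitions match smoothly. Where $\sigma(\tau)\in[\sigma_1,\sigma_2]$,
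$$\begin{aligned}Y_{v^*}h^*&=\epsilon\,\partial_\sigma G+\epsilon\Lambda(\Gamma-\zeta^2)+\epsilon\Lambda\zeta^2+O(\epsilon^2)\\&=\epsilon(\partial_\sigma G+\Lambda\Gamma)+O(\epsilon^2).\end{aligned}$$
At a zero of $h^*$ we have $G=O(\epsilon)$, so (2) makes this positive for small $\epsilon$. Elsewhere on the shell, $\Lambda=0$ and $Y_{v^*}h^*=\sigma'\partial_\sigma G$, which is positive at zeros by (2).

To connect $\hat h$ to $h^*$, first use the isotopy of $\Phi$, and then the path $\hat h\circ\Phi+t\epsilon\psi$. For small $\epsilon$, the $\theta$-derivative along this path is nonzero at all zeros in the shell. Both steps are thus deformations, constant near $\partial\mathbb B$. ∎

## IV. Topological Types of Safe Sets

We now pass from the model to a nonlinear system. The idea is to follow the points of $\partial\mathcal C$ at which the closed loop fails to point inward. Moving $\mathcal C$ by the flow carries these points to lower values of $V$, unless they lie on a stable manifold. Proposition 1 removes them from the stable manifolds.

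### A. Systems with a Gradient-Like Controller

We first place the model (1) at each equilibrium.

**Lemma 4.** *Let $\kappa$ be gradient-like with function $V$, and let (R) hold at an equilibrium $p_*$ with $s\ge1$ stable eigenvalues. One can change $\kappa$ and $V$ by arbitrarily $C^0$-small amounts, in an arbitrarily small neighborhood of $p_*$, so that Definition 1 holds with the same equilibria and there is a chart $(x,w)\in\mathbb R^s\times\mathbb R^{n-s}$ centered at $p_*$ in which:*

1. *the closed loop satisfies $\dot x=\mu Lx$, with $\mu>0$, $L$ as in (1), and $e^{2\pi J}=I$;*
2. *the local stable manifold is $\{w=0\}$;*
3. *for some $d\in\mathbb R^m$, the $x$-component of $Bd$ is $\mu\mathbf e_s$.*

*Proof.* Take coordinates $z=(z_-,z_+)$ in which $A=\operatorname{diag}(A_-,A_+)$ is split into its stable and unstable parts. Write $B_-$ for the corresponding block of $B$. By (R), the pair $(A_-,B_-)$ is controllable.

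Choose $\mu>0$ outside the rational span of the real parts of the eigenvalues of $A_+$. Choose $K_1$ so that $A_-+B_-K_1$ has simple eigenvalues, all in $-\mu+i\mu\mathbb Z$. The set of stabilizing gains is path-connected, as it is the image under $(S,T)\mapsto TS^{-1}$ of the convex set
$$\{S=S^\top>0,\ \ A_-S+SA_-^\top+B_-T+T^\top B_-^\top<0\}.$$
Join $K_0=0$ to $K_1$ by a smooth path of stabilizing gains $K_t$. Each $A_t=A+B[K_t\;\;0]$ is block triangular and hyperbolic. By a partition of unity, there are symmetric matrices $P_t$, smooth in $t$, with $A_t^\top P_t+P_tA_t<0$ and $P_0=\operatorname{Hess}V(p_*)$.

Let $\chi:\mathbb R\to[0,1]$ equal $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. For small $r>0$, put $t(z)=\chi(\log|z|/\log r)$, and replace $\kappa$ and $V$ by
$$\kappa+K_{t(z)}z_-,\qquad V+\tfrac12z^\top(P_{t(z)}-P_0)z .$$
Nothing changes for $|z|\ge r$. For $|z|\le r$, the new closed loop is $A_{t(z)}z+O(|z|^2)$, and the new gradient of $V$ is $P_{t(z)}z+O(|z|^2+|z|/|\log r|)$. Hence $XV\le-c|z|^2$ there, for some $c>0$, once $r$ is small. This preserves Definition 1.

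Consider a relation $\lambda_i=\sum_jm_j\lambda_j$ among the eigenvalues of $A_1$, with integers $m_j\ge0$ and $\lambda_i$ stable. Taking real parts and using the choice of $\mu$, we find that the coefficients of the stable eigenvalues sum to one and all other coefficients vanish. So the stable components have no resonances of order two or more, and they are linear in the formal Poincaré–Dulac normal form. Realize this normal form by Borel's lemma, keeping these components linear. The Sternberg–Chen theorem gives a smooth chart in which $\dot x=\mu(-I+J)x$, where $J$ has simple eigenvalues in $i\mathbb Z$. The local stable manifold is a graph over $x$, and subtracting this graph from $w$ gives item 2.

Condition (R) is invariant under feedback and coordinate changes. As the eigenvalues of $J$ are simple, the $x$-component $b$ of $Bd$ is cyclic for $J$ for generic $d$. Choose an inner product in which $J$ is skew-symmetric. Applying Gram–Schmidt to $b,Jb,\dots,J^{s-1}b$ gives a basis $\mathbf e_s,\dots,\mathbf e_1$ in which $J$ is tridiagonal with nonzero off-diagonal entries. Rescaling $d$ gives item 3. ∎

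**Theorem 1.** *Let $\Sigma=(\mathcal U,\mathcal M,F)$ be smooth with $\mathcal U\subseteq\mathbb R^m$ open. Let $\kappa$ be a gradient-like controller satisfying (R) at every equilibrium. Let $\mathcal C\subseteq\mathcal M$ be any compact regular domain, $\mathcal N$ a neighborhood of the set of equilibria, and $\varepsilon>0$. Then there are a domain $\mathcal C'$ isotopic to $\mathcal C$ and a smooth controller $\kappa'$ such that:*

1. *$\kappa'=\kappa$ outside $\mathcal N$, and $|\kappa'-\kappa|<\varepsilon$ everywhere;*
2. *$\mathcal C'$ is strictly safe for the closed loop of $\kappa'$.*

*In particular, $\mathcal C'$ is the safe set of a strict CBF.*

*Proof.* Fix a regular value $a_0>\max_{\mathcal C}V$. Apply Lemma 4 at the finitely many equilibria in $\{V<a_0\}$ that have a stable eigenvalue. Make the changes inside $\mathcal N$, smaller than $\varepsilon/2$, and small enough to preserve the set $\{V<a_0\}$. We keep the names $\kappa$, $V$ and $X$ for the results.

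The *bad set* of a domain and a closed loop is the compact set of boundary points at which the closed loop does not point strictly inward. If the domain is moved by the closed-loop flow, its bad set moves by the same flow. Every controller below equals $\kappa$ outside a compact set. Its flow is therefore forward complete, and moves compact domains by isotopies.

For regular values $a\le a_0$, consider the following statement.

> $S(a)$: There are a domain isotopic to $\mathcal C$ and a controller $\kappa_a$ whose bad set lies in $\{V<a\}$. Moreover, $\kappa_a-\kappa$ has norm less than $\varepsilon/2$ and compact support in $\mathcal N\cap\{V>a\}$.

The statement $S(a_0)$ holds trivially, and $S(a)$ for $a<\min V$ proves the theorem. It suffices to show that $S(a)$ implies $S(b)$ when $b<a$ are regular values and $[b,a]$ contains a single critical value $c$. We write $\mathcal C$ for the current domain and $h$ for a defining function. The steps below are carried out simultaneously at all equilibria of level $c$.

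*Step 1: Preparation.* Choose disjoint charts from Lemma 4 at these equilibria, taking any chart if $s=0$. Let $W$ be the union of their stable manifolds for $X$. As $V$ decreases along orbits, for some $\delta_0>0$ the set $W\cap\{V<c+\delta_0\}$ lies in the local stable discs $\{w=0\}$. Rescale each chart, and the vector $d$, so that the box
$$Q=\{|x|\le1,\ |w|\le1\}$$
lies in $\mathcal N\cap\{b<V<\min(a,c+\delta_0)\}$. Then $W\cap Q$ is the disc $D=\{|x|\le1,\ w=0\}$.

There is a $\delta\in(0,a-c)$ such that $V\ge c+\delta$ on the part of $W$ outside the open discs. Move $\mathcal C$ by the flow until its bad set lies in $\{V<c+\delta\}$. This property persists under a small isotopy, which we use to make $\partial\mathcal C$ transverse to $D$ and $\partial D$. Call the resulting bad set $\mathcal B$. It meets $W$ only in the open discs.

If $s=0$, the equilibrium is not on $\partial\mathcal C$. There are then no bad points in $\{|w|<\eta_0\}$ for some $\eta_0>0$, and we skip Steps 2 and 3. If $s=n$, the variable $w$ is absent in what follows.

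*Step 2: A product form.* The function $h_0(x)=h(x,0)$ is admissible, and $Y_0$ is inward for it on $\partial\mathbb B$. Let $h^*$ and $v^*$ be given by Proposition 1. Choose $r_1<r_2<1$ so that the deformation and $v^*$ are supported in $\{|x|<r_1\}$, and $Y_0$ is inward for $h_0$ on $\{|x|\ge r_1\}$.

Let $\xi(x)\in[0,1]$ equal $1$ on $r_2\mathbb B$ and vanish near $\partial\mathbb B$. For small $\eta>0$, consider
$$\hat h_t(x,w)=h\big(x,(1-t\,\xi(x)\gamma(w/\eta))\,w\big),\qquad t\in[0,1].$$
On $\{|w|\le\eta\}$, we have $\hat h_t=h_0+O(\eta)$ and $\partial_x\hat h_t=dh_0+O(\eta)$. This family therefore gives an isotopy supported in $Q$.

Since $\{w=0\}$ is invariant, $Xw=O(|w|)$. Hence $X(\gamma(w/\eta))$ is bounded independently of $\eta$, and
$$X\hat h_1=\mu Y_0h_0+O(\eta)\qquad\text{on }\{|w|\le\eta\}.$$
Fix $\eta$ so small that $X$ is inward for $\hat h_1$ on $\{r_1\le|x|\le1,\ |w|\le\eta\}$. On $\{|x|\le r_2,\ |w|\le\eta/2\}$, we have $\hat h_1(x,w)=h_0(x)$.

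*Step 3: Inserting the model.* Let $\rho=e^{-2\pi j}$ with $j$ large. Choose a stretch $\Phi_\rho$ that is the identity near $\{|x|\ge r_2\}$ and equals $x/\rho$ on $\{|x|\le\rho r_1\}$. There is a deformation $h_{\rho,t}$ from $h_0$ to $h^*\circ\Phi_\rho$, supported in $\{|x|<r_2\}$. On $\{|x|\le r_2,\ |w|\le\eta/2\}$, replace $\hat h_1$ by
$$h^\rho(x,w)=h_{\rho,\gamma(2w/\eta)}(x),$$
and put $h^\rho=\hat h_1$ elsewhere. Replacing $\gamma$ by $t\gamma$ shows that the new domain is isotopic to the old one, because the $x$-derivative is nonzero at every zero in this region. Define
$$\kappa^\rho=\kappa_a+\rho\,v^*(x/\rho)\,\gamma(w)\,d .$$
For small $\rho$ this takes values in $\mathcal U$. Its closed loop $X^\rho$ converges uniformly to that of $\kappa_a$ as $\rho\to0$.

On $\{\rho r_1\le|x|\le r_2,\ |w|\le\eta/4\}$, we have $\dot x=\mu Lx$ and $h^\rho=h^*\circ\Phi_\rho$. The stretch preserves oriented orbits, so $X^\rho$ is inward there. On $\{|x|\le\rho r_1,\ |w|\le\eta/4\}$, we have $h^\rho=h^*(x/\rho)$, and Taylor expansion of $F$ in $u$ gives
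$$\dot x=\mu\rho\,Y_{v^*}(x/\rho)+O\big(\rho(\rho+|w|)\big).$$
Consequently,
$$X^\rho h^\rho=\mu\,(Y_{v^*}h^*)(x/\rho)+O(\rho+|w|).$$
Together with Step 2, this gives an $\eta_0>0$, *independent of $\rho$*, such that $Q\cap\{|w|<\eta_0\}$ contains no bad points for all small $\rho$.

*Step 4: Descent.* All changes in Steps 2 and 3 occur inside the boxes. The new bad set therefore lies in
$$K=\Big(\mathcal B\setminus\bigcup\operatorname{Int}Q\Big)\cup\bigcup\big(Q\cap\{|w|\ge\eta_0\}\big).$$
This set is compact, independent of $\rho$, contained in $\{V<a\}$, and disjoint from $W$. Each $X$-orbit starting in $K$ converges to an equilibrium below level $b$. By compactness, the flow of $X$ maps $K$ into $\{V<b\}$ at some time $T$. By Grönwall's inequality, so does the flow of $X^\rho$ for small $\rho$.

Move the domain by this time-$T$ flow. Its bad set then lies in $\{V<b\}$. The new change in the controller is of size $O(\rho)$ and is supported in the boxes, away from all earlier changes. This proves $S(b)$. ∎

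### B. Linear Systems

Consider $\dot x=Ax+Bu$ on $\mathbb R^n$, where $\mathcal U$ is an open neighborhood of $0$. Let $\mathcal R$ be the reachable subspace and $r$ its dimension. In Kalman coordinates $(y,z)$, we have $\mathcal R=\{z=0\}$ and
$$\dot y=A_1y+A_{12}z+B_1u,\qquad\dot z=A_2z,$$
with $(A_1,B_1)$ controllable. The system is stabilizable if $A_2$ is Hurwitz or $r=n$.

A *thickening* of a compact regular domain $\mathcal C_0=\{h_0\ge0\}\subseteq\mathcal R$ is a domain
$$\{(y,z):h_0(y)\ge z^\top Pz\},\qquad P>0 .$$
It is a copy of $\mathcal C_0\times\mathbb D^{n-r}$ with rounded corners, and is a ball when $r=0$. Convex interpolation of $h_0$ and $P$ shows that its isotopy class depends only on that of $\mathcal C_0$.

**Lemma 5.** *Let $X$ be a closed loop of a stabilizable linear system, and let $\mathcal C_0\subseteq\mathcal R$ be strictly safe for $X|_{\mathcal R}$. Then every neighborhood of $\mathcal C_0$ in $\mathbb R^n$ contains a thickening of $\mathcal C_0$ that is strictly safe for $X$.*

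*Proof.* Assume $r<n$, as there is otherwise nothing to prove. Compose a defining function of $\mathcal C_0$ with a nondecreasing function that is the identity near $(-\infty,0]$ and constant beyond a small positive value. This gives $h_0$ with $Xh_0\ge0$ on $\mathcal C_0$ and $Xh_0>0$ on $\partial\mathcal C_0$.

Solve $A_2^\top P+PA_2=-I$, and choose $c>0$ with $|z|^2\ge c\,z^\top Pz$. On the boundary of $\{h_0\ge\ell z^\top Pz\}$,
$$X(h_0-\ell z^\top Pz)=Xh_0+\ell|z|^2\ge Xh_0+ch_0 .$$
The right side is positive on $\mathcal C_0$, and hence near it in $\mathbb R^n$. The thickening shrinks to $\mathcal C_0$ as $\ell\to\infty$. ∎

**Theorem 2.** *Consider $\dot x=Ax+Bu$, with $\mathcal U$ an open neighborhood of $0$. A nonempty compact regular domain $\mathcal C\subseteq\mathbb R^n$ is isotopic to the safe set of a strict CBF if and only if:*

1. *$(A,B)$ is stabilizable; and*
2. *$\mathcal C$ is isotopic to a thickening of a compact regular domain in $\mathcal R$.*

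*In particular, if $(A,B)$ is controllable, every compact regular domain is isotopic to such a safe set.*

*Proof.* Suppose items 1 and 2 hold, with domain $\mathcal C_0\subseteq\mathcal R$. If $r=0$, apply Lemma 5 with $u=0$. Otherwise, choose a stabilizing gain $K$ for $(A_1,B_1)$ and a quadratic Lyapunov function $q$. Choose $c>0$ so that $Ky$ lies well inside a ball $\mathcal U_0\subseteq\mathcal U$, centered at $0$, on $\mathcal M_0=\{q<c\}$.

On $\mathcal M_0$, the controller $Ky$ is gradient-like with $V=q/(c-q)$, and (R) holds. Scale $\mathcal C_0$ into $\mathcal M_0$ and apply Theorem 1 with input set $\mathcal U_0$. Cut off the resulting controller away from the safe set, and regard it as a function on $\mathbb R^n$ independent of $z$. Lemma 5 gives a strictly safe thickening, which is isotopic to $\mathcal C$.

Conversely, let $\mathcal C$ be the safe set of a strict CBF. We may enlarge $\mathcal U$ to $\mathbb R^m$. Then $\mathcal C$ is strictly safe for a closed loop $X$, whose flow satisfies $\varphi_t(\mathcal C)\subseteq\operatorname{Int}\mathcal C$ for $t>0$. We may assume $r<n$.

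Let $\pi(y,z)=z$. Since $\pi$ is open, $e^{A_2}\pi(\mathcal C)\subseteq\operatorname{Int}\pi(\mathcal C)$. Let $\nu$ be a complex left eigenvector of $A_2$ with eigenvalue $\lambda$. The maximum of $|\nu z|$ on $\pi(\mathcal C)$ is positive and is not attained at an interior point. Therefore $|e^\lambda|<1$, which proves item 1.

The field $X$ is tangent to $\mathcal R$ and transverse to $\partial\mathcal C$. Hence $\mathcal C_0=\mathcal C\cap\mathcal R$ is a regular domain in $\mathcal R$, strictly safe for $X|_{\mathcal R}$. The $\omega$-limit set of each orbit in $\mathcal C$ is nonempty, invariant and contained in $\mathcal C_0$, so it lies in the interior of $\mathcal C_0$ relative to $\mathcal R$.

By Lemma 5, there is a strictly safe thickening $\mathcal C_1$ of $\mathcal C_0$, so close to $\mathcal C_0$ that all of its orbits enter $\operatorname{Int}\mathcal C$. By the preceding paragraph, all orbits of $\mathcal C$ enter $\operatorname{Int}\mathcal C_1$. Compactness gives $T>0$ with
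$$\varphi_{2T}(\mathcal C_1)\subseteq\operatorname{Int}\varphi_T(\mathcal C),\qquad\varphi_T(\mathcal C)\subseteq\operatorname{Int}\mathcal C_1 .$$
Each orbit from $\partial\mathcal C_1$ therefore crosses $\partial\varphi_T(\mathcal C)$ exactly once, and transversally. The orbit segments up to this crossing fill $\mathcal C_1\setminus\operatorname{Int}\varphi_T(\mathcal C)$, so this region is a collar of $\partial\mathcal C_1$. Thus $\mathcal C_1$ is isotopic to $\varphi_T(\mathcal C)$, and hence to $\mathcal C$. ∎

A thickening is homotopy equivalent to a compact domain in $\mathbb R^r$. Theorem 2 therefore gives a necessary condition in terms of the Kalman rank.

**Corollary 1.** *In the setting of Theorem 2, if $r\ge1$ and $\mathcal C$ is a compact safe set of a strict CBF, then $H^k(\mathcal C)=0$ for all $k\ge r$.*

### C. Examples

**Example 1.** For $x^{(n)}=u$ with $|u|<1$, every compact regular domain in $\mathbb R^n$ is isotopic to the safe set of a strict CBF. For $n=3$, this includes knotted handlebodies and balls with knotted tunnels.

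Compare the system $\ddot y=u$, $\dot z=-z$ on $\mathbb R^3$, which has $r=2$. Up to isotopy, its connected compact safe sets of strict CBFs are the thickened planar domains, that is, the unknotted handlebodies. An unknotted solid torus occurs. A tube around a trefoil does not, although the two are diffeomorphic. A spherical shell is excluded by Corollary 1.

**Example 2.** Consider a double pendulum on $\mathbb T^2\times\mathbb R^2$, with angles $q_1,q_2$ measured from the downward vertical. Its energy is
$$E=\tfrac12m_1\dot q_1^2+\tfrac12m_2\dot q_2^2+m_3\cos(q_1-q_2)\dot q_1\dot q_2-g_1\cos q_1-g_2\cos q_2,$$
with positive constants and $m_1m_2>m_3^2$. A single torque $u\in(-\bar u,\bar u)$ acts on $q_1$, where $\bar u>0$ is arbitrary.

Use the damping controller $\kappa=-\frac{\bar u}2\tanh\dot q_1$, as in the Jurdjevic–Quinn method [19]. Its flow $\varphi$ is complete and analytic. Put $V=\int_0^1E\circ\varphi_t\,dt$. Since $V\ge E\circ\varphi_1$, the sublevel sets of $V$ are compact. Moreover,
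$$XV=-\frac{\bar u}2\int_0^1\dot q_1\tanh\dot q_1\,dt\le0 .$$
If $XV=0$, analyticity makes $q_1$ constant for all time. The first equation of motion becomes
$$m_3\tfrac{d^2}{dt^2}\sin(q_2-q_1)=-g_1\sin q_1 .$$
A bounded function on $\mathbb R$ with constant second derivative is constant. So $q_2$ is constant, and the state is one of the four equilibria. These are critical points of $E$, and hence of $V$.

At each equilibrium, the linearization is $M\ddot q+Gq=(u,0)^\top$, where $M$ is symmetric with $M_{12}\ne0$ and $G$ is diagonal and invertible. Thus $(\lambda^2M+G)(0,1)^\top\ne0$ for every $\lambda$. By the Hautus test, the linearization is controllable, and observable from $\dot q_1$. The Hessian of $XV$ is a negative multiple of the closed-loop observability Gramian, so it is negative definite.

Theorem 1 applies. Every compact regular domain in $\mathbb T^2\times\mathbb R^2$ is isotopic to the safe set of a strict CBF, however small $\bar u$ is.

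Example 1 shows that (R) cannot be dropped from Theorem 1. The next example shows that controllability cannot replace the gradient-like hypothesis.

**Example 3.** On $\mathbb T^3$, with angles $(\theta,y,z)$ and $\mathcal U=\{u\in\mathbb R^3:|u|<1\}$, consider
$$(\dot\theta,\dot y,\dot z)=(1,-\sin y,\sin z)+\nu(y,z)\,u .$$
Here $\nu\ge\frac12$ is smooth, equals $\frac12$ on the square $S=\{|y|,|z|\le\pi/4\}$, and equals $2$ outside $S'=\{|y|,|z|\le\pi/3\}$. The inputs span the tangent space, so every equilibrium has a controllable linearization.

The system is also globally controllable. Outside $\mathbb S^1\times S'$, it can move in every direction. From inside, it can leave in forward time by increasing $|z|$, and in backward time by increasing $|y|$.

Nevertheless, the slab $\{0\le\theta\le\pi\}$ is not isotopic to the safe set of a strict CBF. Suppose an isotopic domain $\mathcal C'$ were strictly safe for some closed loop. On $\mathbb S^1\times S$, every closed loop has $\dot\theta>\frac12$, enters strictly through $|y|=\pi/4$, and exits strictly through $|z|=\pi/4$.

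We apply Ważewski's argument [20] to the segment $\theta=y=0$, $|z|\le\pi/4$. The points that first exit through $z=\pi/4$ and those that first exit through $z=-\pi/4$ form disjoint, nonempty, open subsets. So some orbit never exits, and $\theta\to\infty$ along it. In the cover $\mathbb R\times\mathbb T^2$, each lift of a component of $\partial\mathcal C'$ is compact and separates the two ends. The orbit therefore meets $\partial\mathcal C'$ infinitely often. But an orbit meets the boundary of a strictly safe set at most once.

### D. Comparison with the Euler Characteristic Conditions

For a stabilizable linear system, the map $(x,u)\mapsto Ax+Bu$ is onto. By Brouwer's theorem, $Ax+Bu=Z_x$ has a solution near $(0,0)$ for every sufficiently small continuous vector field $Z$. Hence any domain with the origin in its interior satisfies the conclusions of [1, Thms. 4 and 5], and every nonempty domain is isotopic to one of these. Those tests can therefore exclude a placement of a safe set for such a system, but never its isotopy class.

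Theorem 2 shows that this is the right answer exactly when no thickening constraint is present, as for controllable systems. When $r<n$, there can be further obstructions, and Example 1 shows that they depend on the embedding of the domain as well as its diffeomorphism type. Example 3 gives an obstruction of another kind, caused by an orbit that no controller can remove. Table I summarizes the results.

**Table I.** Isotopy classes of nonempty compact safe sets of strict CBFs.

| System | Classes that occur |
|---|---|
| Has a gradient-like controller satisfying (R) | All |
| Linear, controllable | All |
| Linear, stabilizable | Thickenings of domains in $\mathcal R$ |
| Linear, not stabilizable | None |
| Globally controllable, with controllable linearizations | Not always all |

## V. Conclusion

We determined the isotopy classes of compact safe sets of strict CBFs for linear systems, and for smooth systems with a gradient-like controller whose stable modes are controllable. In the latter case every class occurs, after a small change of the controller near its equilibria. In the former, the classes are determined by stabilizability and the Kalman rank. Our construction uses thin sets and controllers with large derivatives, and gives no lower bound on the safety margin. It remains open how the achievable topology depends on a prescribed margin and gain.
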